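# A Zero–Infinity Law for Support Vector Machines Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Learning rates for support vector machines regression (SVMR) are customarily measured against $m^{-1}$, where $m$ is the sample size. We ask on which side of this benchmark the algorithm lies, and show that the width of the $\varepsilon$-insensitive tube decides. Consider a universal kernel and bounded noise with a regular density. If the tube is wider than the noise, then $m$ times the excess risk tends to zero under weak regularization. If the tube is narrower and the target is not zero, the same quantity tends to infinity for every sequence of regularization parameters. Under polynomial conditions on the kernel and the distribution, both gaps are powers of $m$, and we determine the exponents.

**Keywords** Support vector machines regression · Learning rates · Lower bounds · Saturation · Leave-one-out error

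**Mathematics Subject Classification** 68T05 · 62G08

## 1 Introduction

Support vector machines regression (SVMR) fits a function from a reproducing kernel Hilbert space and charges nothing for residuals smaller than a fixed $\varepsilon>0$. In the known learning rates, a fixed $\varepsilon$ plays hardly any visible role. This paper shows that it determines whether the algorithm is faster or slower than the parametric rate.

We first fix the setting. Let $X\subset\mathbb R^n$ be compact, and let $\rho$ be a probability measure on $X\times[-M,M]$ with marginal $\rho_X$. A sample $\mathbf z=\{z_i\}_{i=1}^m=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from $\rho$. With $|t|_\varepsilon=\max\{|t|-\varepsilon,0\}$, put
$$\mathcal E(f)=\int|y-f(x)|_\varepsilon\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m|y_i-f(x_i)|_\varepsilon .$$
A target function $f^*$ is a minimizer of $\mathcal E$ among all measurable functions.

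Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$, so that $\|f\|_\infty\le\kappa\|f\|_K$. For $\lambda>0$, SVMR returns
$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\big\}.\tag{1.1}$$
As in [15], let $\pi$ clip function values to $[-M-\varepsilon,M+\varepsilon]$, and define the excess risk
$$\Delta(f)=\mathcal E(\pi(f))-\mathcal E(f^*)\le\mathcal E(f)-\mathcal E(f^*).$$
We prove lower bounds for the smaller of these two quantities and upper bounds for the larger. All results therefore hold with or without the projection.

Tong, Chen and Peng [15] obtained rates for $\Delta(f_{\mathbf z,\lambda})$ that come arbitrarily close to $m^{-1}$. They judged this satisfactory because they knew of no faster rate in classification or least square regression. Our question is whether $m^{-1}$ is the right benchmark for SVMR itself. Theorem 4.3 shows that, for a universal kernel and regular noise of largest half-width $\varepsilon_0$,
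$$m\,\Delta(f_{\mathbf z,\lambda})\longrightarrow\begin{cases}0,&\text{if }\varepsilon>\varepsilon_0\text{ and }m\lambda(m)\to0,\\ \infty,&\text{if }\varepsilon<\varepsilon_0\text{ and }\Delta(0)>0,\text{ for every }\lambda(m),\end{cases}$$
in probability. Both halves have quantitative forms.

- If the tube is narrow everywhere and the eigenvalues of $K$ are of order $k^{-2/s}$, no choice of $\lambda$ gives an exponent above $4/(4+s)$. Smooth targets attain this exponent.
- If the tube is wide, the covering numbers have exponent $s<2$, and $\rho$ has mass exponent $q$, then the exponent is at least $1+(2-s)/(2q)$, up to a logarithm. It cannot be improved in general.

The later upper bounds for SVMR and related losses, such as [1, 8, 14, 18], have exponents at most one. Faster rates are known in other settings: for plug-in classifiers [2], for irregular noise [7], and for SVMR with Sobolev kernels and exact data [13].

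The closest lower bound is the saturation theorem of Li, Zhang and Lin [10] for least square regression, which also has the exponent $4/(4+s)$. It rests on the closed form of the estimator, and it assumes a Hölder kernel, polynomially decaying eigenvalues and a smooth target. Theorem 4.1 below concerns a nonlinear estimator with a nonsmooth loss. It needs none of these three assumptions and holds with arbitrarily high confidence. Unlike a minimax bound, it applies to each fixed distribution, and it includes arbitrarily small $\lambda$. Its last step follows the principle of Hájek and Le Cam that an estimator which tracks local shifts cannot be superefficient [16, Chap. 8].

For wide tubes, the closest results are the leave-one-out bounds for hard margin classifiers [12, 17]. They compare each leave-one-out error with a dual coefficient, and this comparison would give $O(m^{-1})$ here. Proposition 4.3 gains a vanishing factor at all but a few points. Slater conditions and lower bounds on the mass of balls are familiar from sampled convex programs [11], and [4] bounds the probability of falling outside the tube. We know of no earlier statement of either half of the law.

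Section 2 studies the sample points inside the tube. Section 3 contains the assumptions and their first consequences. The learning rates are proved in Sect. 4.

## 2 Optimality Conditions and Inner Points

Put $\Lambda=\lambda m$, and keep this number fixed when points are added or deleted. For a finite sample $S$ in $X\times\mathbb R$, let $f_S$ minimize $\sum_{z_i\in S}|y_i-f(x_i)|_\varepsilon+\Lambda\|f\|_K^2$. Thus $f_{\mathbf z}=f_{\mathbf z,\lambda}$. By convexity, $f=f_S$ if and only if
$$2\Lambda f=\sum_i a_iK_{x_i},\tag{2.1}$$
where each $a_i$ is a subgradient of $|\cdot|_\varepsilon$ at $r_i=y_i-f(x_i)$. We have $|a_i|\le1$, and $a_i\ne0$ implies $r_i\operatorname{sgn}a_i\ge\varepsilon$. If $|r_i|\ne\varepsilon$, then $a_i=\psi(r_i)$, where $\psi(t)=\operatorname{sgn}(t)\mathbf 1_{\{|t|>\varepsilon\}}$.

**Definition 2.1** The tube of $f$ is $T(f)=\{(x,y):|y-f(x)|<\varepsilon\}$. A point of $S$ is *inner* if it lies in $T(f_S)$.

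The following facts are standard; for the second, see [3].

**Lemma 2.1** *Adding or deleting points of $T(f_S)$ does not change $f_S$. Deleting one arbitrary point changes $f_S$ by at most $\kappa^2/(2\Lambda)$ in the uniform norm.*

*Proof* Points of the tube have $a_i=0$ in (2.1), which gives the first claim. Let $f'$ be the solution without $z_i$. Subtract the two equations (2.1) and take the inner product with $f_S-f'$. Subgradients are monotone, so $2\Lambda\|f_S-f'\|_K^2\le a_i(f_S-f')(x_i)\le\kappa\|f_S-f'\|_K$. □

Since the algorithm ignores the inner points, they behave like a fresh sample. The next lemma adapts an idea from the theory of random convex hulls [5].

**Lemma 2.2** *Let $T=T(f_{\mathbf z})$, let $N$ be the number of inner points, and let $\mathcal F$ be the $\sigma$-field generated by the indices and values of the other points. Then $f_{\mathbf z}$ is $\mathcal F$-measurable. Given $\mathcal F$, the inner points are independent with law $\rho(\cdot\,|\,T)$. Moreover,*
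$$\mathbb E\,\frac{(m+1)\rho(T)}{N+1}\le1.\tag{2.2}$$

*Proof* By Lemma 2.1, a given set $J$ is the set of non-inner indices exactly when $z_j\notin T(f_{\mathbf z_J})$ for $j\in J$ and $z_i\in T(f_{\mathbf z_J})$ for $i\notin J$. In that case $f_{\mathbf z}=f_{\mathbf z_J}$. This proves the first two claims.

Now add an independent point $z_{m+1}$, and let $N'$ count the inner points of the enlarged sample. The new point is inner if and only if it lies in $T$, and then $N'=N+1$. Hence $\mathbb E[\rho(T)/(N+1)]=\mathbb E[\mathbf 1_{\{z_{m+1}\text{ inner}\}}/N']$, with $0/0=0$. By symmetry this is at most $1/(m+1)$. □

For $g\in\mathcal H_K$, let $\mathbf z+g$ denote the sample $\{(x_i,y_i+g(x_i))\}_{i=1}^m$. The inner points control how far the solution can fail to follow this shift.

**Lemma 2.3** *Write $f=f_{\mathbf z}$ and $f_{\mathbf z+g}=f+g+u$. Then $\|u\|_K\le\|g\|_K$, $\|g+u\|_K\le\|g\|_K$, and*
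$$\sum_{z_i\in T(f)}|y_i-f(x_i)-u(x_i)|_\varepsilon\le\frac\Lambda2\|g\|_K^2.\tag{2.3}$$

*Proof* Let $r_i'=r_i-u(x_i)$ and $a_i'$ be the residuals and subgradients for $\mathbf z+g$. By (2.1),
$$\sum_i(a_i'-a_i)(r_i'-r_i)=-2\Lambda\langle g+u,u\rangle_K=\frac\Lambda2\|g\|_K^2-2\Lambda\|u+g/2\|_K^2 .$$
Every term on the left is nonnegative. Hence $\|u+g/2\|_K\le\|g\|_K/2$, which gives both norm bounds. At an inner point we have $a_i=0$ and $|r_i|_\varepsilon=0$, so the corresponding term is at least $|r_i'|_\varepsilon$. □

## 3 Definitions and Assumptions

All $L^2$ spaces are taken with respect to $\rho_X$. Conditions on $\rho(\cdot|x)$ are required for almost every $x$. We begin with the assumptions used for lower bounds.

**Definition 3.1** The noise is *regular* if $\rho(\cdot|x)$ has a density $p(\cdot|x)$ whose square root is absolutely continuous on $\mathbb R$, and for some constant $I$,
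$$\textbf{A1}\qquad 4\int\big(\partial_y\sqrt{p(y|x)}\big)^2dy\le I .$$

This is a bound on the Fisher information. It implies $p\le\frac12\int|\partial_yp|\,dy\le\bar p:=\sqrt I/2$.

**Definition 3.2** The tube is *narrow on* $X_0\subset X$, where $\rho_X(X_0)>0$, if there are $b>0$ and $0<r<\varepsilon$ such that
$$\textbf{A2}\qquad p(y|x)\ge b\quad\text{whenever }x\in X_0\text{ and }\big||y-f^*(x)|-\varepsilon\big|\le r .$$

Let $[t]_r$ denote $t$ clipped to $[-r,r]$, and put $\Psi(f)=\int\psi(y-f(x))K_x\,d\rho\in\mathcal H_K$.

**Proposition 3.1** *Under Assumption* A1, *every $f\in\mathcal H_K$ satisfies*
$$\mathcal E(f)-\mathcal E(f^*)\le\bar p\,\|f-f^*\|_{L^2}^2,\qquad\|\Psi(f)\|_K\le2\kappa\sqrt{\bar p\,\Delta(f)}.\tag{3.1}$$
*If* A2 *also holds, then*
$$\Delta(f)\ge b\int_{X_0}[f-f^*]_r^2\,d\rho_X.\tag{3.2}$$

*Proof* Let $F_x(w)=\int|y-w|_\varepsilon\,p(y|x)\,dy$. Then
$$F_x'(w)=-\int\psi(y-w)p(y|x)\,dy,\qquad F_x''(w)=p(w-\varepsilon|x)+p(w+\varepsilon|x)\le2\bar p,$$
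and $F_x'(f^*(x))=0$. This gives the first inequality. It also gives $F_x'(w)^2\le4\bar p\,(F_x(w)-\min F_x)$. Clipping $w$ at $\pm(M+\varepsilon)$ does not change $F_x'(w)$, so $\int F_x'(f(x))^2d\rho_X\le4\bar p\,\Delta(f)$. The second inequality follows.

For $x\in X_0$ we have $F_x''\ge2b$ within distance $r$ of $f^*(x)$. Hence $F_x(w)-\min F_x\ge b[w-f^*(x)]_r^2$. Since A2 forces $|f^*(x)|+r\le M$, the right side is unchanged by the projection. □

We measure the richness of $\mathcal H_K$ from below as follows.

**Definition 3.3** Functions $\varphi_1,\dots,\varphi_k\in\mathcal H_K$ form a *$(k,\mu)$-system* if they are orthonormal in $L^2(X_0)$ and satisfy $\|\varphi_j\|_{L^2(X)}\le2$ and $\|\varphi_j\|_K^2\le1/\mu$.

Since $\|\varphi_j\|_\infty^2\le\kappa^2/\mu$, every system has
$$\mu\le\kappa^2\rho_X(X_0)\le\kappa^2.\tag{3.3}$$
Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of the operator $L_Kw=\int w(x)K_x\,d\rho_X$ on $L^2$. When $X_0=X$, the first $k$ eigenfunctions form a $(k,\mu_k)$-system.

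We turn to the assumptions used for wide tubes.

**Definition 3.4** The tube is *wide* if there are $f_0\in\mathcal H_K$ and $\gamma>0$ such that
$$\textbf{A3}\qquad|y-f_0(x)|\le\varepsilon-\gamma\quad\text{on }\operatorname{supp}\rho .$$
We then put $A=\|f_0\|_K^2/(4\gamma)$.

**Definition 3.5** Let $\mathcal N(\eta)$ be the least number of balls of radius $\eta$ in $C(X)$ that cover the unit ball of $\mathcal H_K$. The kernel has *complexity exponent* $s\in(0,2)$ if
$$\textbf{A4}\qquad\log\mathcal N(\eta)\le c_s\eta^{-s}\quad\text{for all }\eta>0 .$$

**Definition 3.6** Let $\operatorname{dist}(z,z')=|y-y'|+\|K_x-K_{x'}\|_\infty$. The measure $\rho$ has *mass exponent* $q>0$ if, for some $c_q>0$,
$$\textbf{A5}\qquad\rho\{z':\operatorname{dist}(z,z')\le t\}\ge c_qt^q\quad\text{for all }z\in\operatorname{supp}\rho,\ 0<t\le1 .$$

For example, A5 holds with $q=n+1$ if $K$ is Lipschitz and the support of $\rho$ is a convex body on which its density is bounded below. Assumptions A4 and A5 serve only to estimate
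$$\Gamma_k=\sup_{x_1,\dots,x_k\in X}\big(\det(K(x_i,x_j))\big)^{1/k},\qquad h_m=\mathbb E\sup_{z\in\operatorname{supp}\rho}\ \min_{i\le\lceil m/2\rceil}\operatorname{dist}(z,z_i).$$

**Proposition 3.2** *For every $K$ and $\rho$, we have $\Gamma_k\to0$ and $h_m\to0$. Under* A4, *$\Gamma_k\le e^{2c_s}k^{1-2/s}$. Under* A5, *$h_m=O((\log m/m)^{1/q})$.*

*Proof* A Gram determinant is the product of the squared distances from each $K_{x_i}$ to the span of its predecessors. Cover the compact set $\{K_x:x\in X\}\subset\mathcal H_K$ by $l$ sets of diameter at most $\eta$. All factors are at most $\kappa^2$, and all but $l$ are at most $\eta^2$. Hence $\limsup\Gamma_k\le\eta^2$ for every $\eta>0$.

Evaluation at $x_1,\dots,x_k$ maps the unit ball of $\mathcal H_K$ onto an ellipsoid of volume at least $(2/\sqrt k)^k\det(K(x_i,x_j))^{1/2}$. This ellipsoid is covered by $\mathcal N(\eta)$ cubes of side $2\eta$. Thus $\Gamma_k\le k\eta^2\mathcal N(\eta)^{2/k}$, and under A4 we take $\eta=k^{-1/s}$.

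Next choose a maximal subset of $\operatorname{supp}\rho$ with mutual distances greater than $2t$. It is finite by compactness. The balls of radius $t$ about its points are disjoint and have positive mass. If each contains one of the first $\lceil m/2\rceil$ sample points, the bounded random variable defining $h_m$ is at most $3t$. Hence $h_m\to0$. Under A5, some ball is missed with probability at most $(c_qt^q)^{-1}\exp(-c_qt^qm/2)$. Take $t^q$ to be a large multiple of $\log m/m$. □

## 4 Main Results

We treat narrow tubes first. The first proposition will show that a small excess risk forces a small $\lambda$. Its cancellation of cross terms is a device from stability theory [3, 6].

**Proposition 4.1** *Under Assumption* A1,
$$\mathbb E\|2\lambda f_{\mathbf z}-\Psi(f_{\mathbf z})\|_K\le\frac{2\kappa}{\sqrt m}+\frac{16\kappa^3\bar p}{\lambda m}.$$

*Proof* Put $\zeta=\kappa^2/(2\Lambda)$. For any $g$, the band $B(g)=\{(x,y):||y-g(x)|-\varepsilon|\le\zeta\}$ has mass at most $4\bar p\zeta$. Suppose $\|g'-g\|_\infty\le\zeta$. Outside $B(g)$, the only subgradient at $y-g'(x)$ is $\psi(y-g(x))$. In particular, $\|\Psi(g')-\Psi(g)\|_K\le8\kappa\bar p\zeta$.

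Let $f^i$ be the solution without $z_i$, and $f^{ij}$ the solution without $z_i$ and $z_j$. Put
$$D_i=\psi(y_i-f^i(x_i))K_{x_i}-\Psi(f^i),$$
and define $D_i^j$ in the same way from $f^{ij}$. Since $z_i$ is independent of $f^i$, Lemma 2.1 gives
$$\mathbb E\|a_iK_{x_i}-\Psi(f_{\mathbf z})-D_i\|_K\le16\kappa\bar p\zeta.\tag{4.1}$$

Let $i\ne j$. Both $D_i$ and $D_i^j$ have mean zero given all points except $z_i$, while $D_j^i$ does not depend on $z_i$. The same holds with $i$ and $j$ exchanged. Hence
$$\mathbb E\langle D_i,D_j\rangle_K=\mathbb E\langle D_i-D_i^j,\,D_j-D_j^i\rangle_K .$$
Now $\|D_i-D_i^j\|_K\le2\kappa\mathbf 1_{B(f^{ij})}(z_i)+8\kappa\bar p\zeta$, and likewise for $j$. Given the other $m-2$ points, these two majorants are independent, and each has mean at most $16\kappa\bar p\zeta$. Thus $\mathbb E\langle D_i,D_j\rangle_K\le(16\kappa\bar p\zeta)^2$.

Since $\|D_i\|_K\le2\kappa$, we obtain $\mathbb E\|m^{-1}\sum_iD_i\|_K\le2\kappa/\sqrt m+16\kappa\bar p\zeta$. Combine this with (4.1) and (2.1). □

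The second proposition says that, for small $\lambda$, an accurate solution follows shifts of size $m^{-1/2}$. For a member $\varphi$ of a system, define
$$\Phi(\mathbf z)=\int_{X_0}[f_{\mathbf z}-f^*]_r\,\varphi\,d\rho_X .$$

**Proposition 4.2** *Assume* A1 *and* A2. *Let $\eta,\alpha\in(0,1)$ and $c_0=br^2/(64\kappa^4)$. There is a constant $C_0$, depending only on $\eta,\alpha,\kappa,b,r$ and $\rho_X(X_0)$, with the following property. If $\varphi$ belongs to a $(k,\mu)$-system, $\mu\ge C_0(\lambda+m^{-1/2})$ and $\alpha\le t\sqrt m\le1$, then*
$$\operatorname{Prob}\big\{\Delta(f_{\mathbf z})\le c_0\mu^2\ \text{ and }\ |\Phi(\mathbf z+t\varphi)-\Phi(\mathbf z)-t|>t/2\big\}\le2\eta .$$

*Proof* Put $g=t\varphi$ and $R=t/\sqrt\mu\ge\|g\|_K$, and write $f=f_{\mathbf z}$ and $f_{\mathbf z+g}=f+g+u$. By (3.3), $m\ge C_0^2/\kappa^4$ and $\kappa R\le\kappa^2/C_0$. We may therefore assume $\kappa R\le r/2$. Then Lemma 2.3 gives $\|g+u\|_\infty\le\kappa R\le r/2$.

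We work on the $\mathcal F$-measurable event $\Delta(f)\le c_0\mu^2$. Let $X_f=\{x\in X_0:|f(x)-f^*(x)|\le r/2\}$. By (3.2) and (3.3),
$$\rho_X(X_0\setminus X_f)\le\frac{4c_0\mu^2}{br^2}\le\frac\mu{16\kappa^2}\le\frac{\rho_X(X_0)}{16}.\tag{4.2}$$
On $X_f$, neither $f-f^*$ nor $f+g+u-f^*$ is affected by clipping. On $X_0\setminus X_f$, the functions $|(g+u)\varphi|$ and $|g\varphi|$ are at most $\kappa^2t/\mu$, so each has integral at most $t/16$. Since $\int_{X_0}g\varphi\,d\rho_X=t$, it follows that
$$|\Phi(\mathbf z+g)-\Phi(\mathbf z)-t|\le\frac t8+\Big|\int_{X_f}u\varphi\,d\rho_X\Big|.\tag{4.3}$$

We next count the inner points. By A2 and (4.2), $\rho(T)\ge br\rho_X(X_0)/2$, so $\eta m\rho(T)\ge2$ when $C_0$ is large. By (2.2), $N+1\ge\eta(m+1)\rho(T)$ outside an $\mathcal F$-measurable event of probability at most $\eta$. Off that event,
$$\nu:=N/\rho(T)\ge\eta m/2 .$$
From now on we condition on $\mathcal F$ and assume this inequality.

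Let $h$ be $\varphi$ or $-\varphi$, and put $w=t|h|/8\le\kappa R/8$. Consider the strip
$$U=\big\{(x,y):x\in X_f,\ \ \varepsilon-w(x)<(f(x)-y)\operatorname{sgn}h(x)<\varepsilon\big\}.$$
It lies in $T$, and $p\ge b$ on it. Let $\omega=b/p$ on $U$ and $\omega=0$ elsewhere. Then $0\le\omega\le1$ and $\int\omega^2d\rho\le b\int_{X_f}w\,d\rho_X\le bt/8$. For $\|v\|_K\le R$, define
$$\xi_v(x,y)=\omega(x,y)\big(v(x)\operatorname{sgn}h(x)-w(x)\big).$$
The definition of $U$ gives
$$\xi_v(x,y)\le|y-f(x)-v(x)|_\varepsilon,\qquad\int\xi_v\,d\rho\ge\frac{bt}8\Big(\int_{X_f}vh\,d\rho_X-\frac t8\Big).\tag{4.4}$$

The function $u$ depends on the inner points, so we need an estimate that is uniform in $v$. In $\mathcal H_K\oplus\mathbb R$, the number $\xi_v(z)$ is the inner product of $(v/R,1)$ with
$$\Xi(z)=\omega(z)\big(R\operatorname{sgn}h(x)\,K_x,\,-w(x)\big).$$
These vectors have norms at most $\sqrt2$ and $\sqrt2\kappa R\,\omega(z)$. By Lemma 2.2, the sum $\nu^{-1}\sum_{z_i\in T}\Xi(z_i)$ has conditional mean $\int\Xi\,d\rho$. Its conditional mean squared deviation is at most
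$$\nu^{-1}\int\|\Xi\|^2d\rho\le\frac{\kappa^2R^2bt}{2\eta m}.$$
By Chebyshev's inequality, with conditional probability at least $1-\eta/2$,
$$\sup_{\|v\|_K\le R}\Big|\frac1\nu\sum_{z_i\in T}\xi_v(z_i)-\int\xi_v\,d\rho\Big|\le\frac{\kappa R}\eta\sqrt{\frac{2bt}m}.$$

Take $v=u$. By (2.3) and (4.4), $\nu^{-1}\sum_{z_i\in T}\xi_u(z_i)\le\lambda R^2/\eta$. Using (4.4) again and dividing by $bt^2/8$, we obtain
$$\frac1t\int_{X_f}uh\,d\rho_X\le\frac18+\frac{8\lambda}{\eta b\mu}+\frac{8\kappa}\eta\sqrt{\frac2{b\mu tm}} .$$
Here $\lambda/\mu\le1/C_0$ and $\mu tm\ge\alpha C_0$, so the right side is at most $3/8$ for large $C_0$. Apply this to both choices of $h$ and use (4.3). The exceptional probabilities add up to $2\eta$. □

**Theorem 4.1** *Assume* A1, A2 *and $\Delta(0)>0$. For each $0<\delta<1$ there are constants $\tilde c,\tilde C>0$, independent of $m,\lambda,k$ and $\mu$, such that the following holds. If a $(k,\mu)$-system with $\mu\ge\tilde Cm^{-1/2}$ exists, then for every $\lambda>0$, with confidence $1-\delta$,*
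$$\Delta(f_{\mathbf z,\lambda})\ge\tilde c\,\min\Big\{\frac km,\ \mu^2\Big\}.$$

*Proof* Put $\eta=\delta/8$, $J=\lceil2/\delta\rceil$ and
$$t_l=8^{-l}\min\{1,\eta/\sqrt I\}\,m^{-1/2},\qquad l=1,\dots,J.$$
Let $C_0$ be the constant of Proposition 4.2 for $\alpha=t_J\sqrt m$, a number independent of $m$. We require $\tilde c\le\min\{c_0,\Delta(0)/(2\kappa^4)\}$. Let $G$ be the event on which the asserted bound fails, and suppose that $\operatorname{Prob}(G)>\delta$.

We first bound $\lambda$. On $G$ we have $\kappa\|f_{\mathbf z}\|_K\ge\Delta(0)-\Delta(f_{\mathbf z})\ge\Delta(0)/2$. If $\lambda\ge m^{-1/2}$, then Proposition 4.1 and Markov's inequality provide a sample in $G$ with
$$\|2\lambda f_{\mathbf z}-\Psi(f_{\mathbf z})\|_K\le\frac{2\kappa+16\kappa^3\bar p}{\delta\sqrt m}.$$
By (3.1), this implies
$$\frac{\lambda\Delta(0)}\kappa\le2\kappa\sqrt{\bar p\tilde c}\,\mu+\frac{2\kappa+16\kappa^3\bar p}{\delta\sqrt m}.$$
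So in every case $\lambda\le C_1(\sqrt{\tilde c}\,\mu+m^{-1/2})$, with $C_1$ independent of $\tilde c$ and $\tilde C$. For small $\tilde c$ and large $\tilde C$ we get $\mu\ge C_0(\lambda+m^{-1/2})$, and Proposition 4.2 applies.

Let $\Phi_j$ be the statistic associated with $\varphi_j$. By Bessel's inequality and (3.2), $\sum_j\Phi_j(\mathbf z)^2\le\tilde ck/(bm)$ on $G$. Hence some $j$ satisfies $\mathbb E[\Phi_j^2\mathbf 1_G]\le\tilde c/(bm)$. For this $j$ and small $\tilde c$,
$$\operatorname{Prob}\big(G\cap\{|\Phi_j(\mathbf z)|>t_J/4\}\big)\le\frac{16\tilde c}{b\alpha^2}\le\eta .$$
Let $Q_l=[t_l/4,\,7t_l/4]$. Proposition 4.2 now gives, for each $l$,
$$\operatorname{Prob}\{\Phi_j(\mathbf z+t_l\varphi_j)\in Q_l\}>\delta-3\eta .$$

By A1,
$$\iint\Big(\sqrt{p(y-t_l\varphi_j(x)|x)}-\sqrt{p(y|x)}\Big)^2dy\,d\rho_X\le\frac I4t_l^2\|\varphi_j\|_{L^2(X)}^2\le It_l^2 .$$
The squared Hellinger distance is subadditive over products. So the laws of $\mathbf z$ and $\mathbf z+t_l\varphi_j$ differ by at most $t_l\sqrt{mI}\le\eta$ in total variation. Therefore $\operatorname{Prob}\{\Phi_j(\mathbf z)\in Q_l\}>\delta-4\eta=\delta/2$ for every $l$. This is impossible, because the $J\ge2/\delta$ intervals $Q_l$ are disjoint. □

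The theorem identifies the best exponent for a narrow tube. The matching upper bound comes from a standard localization argument.

**Corollary 4.1** *Assume* A1, A2 *with $X_0=X$, and $\Delta(0)>0$. Let $\mu_k\asymp k^{-2/s}$ with $0<s<2$, and let $0<\delta<1$. There are constants $c,C>0$ such that, for all large $m$:*

1. *For every $\lambda>0$, with confidence $1-\delta$, $\ \Delta(f_{\mathbf z,\lambda})\ge c\,m^{-4/(4+s)}$.*
2. *If $f^*=L_Kw$ with $w\in L^2$ and $\lambda=m^{-2/(4+s)}$, then with confidence $1-\delta$, $\ \mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f^*)\le C\,m^{-4/(4+s)}$.*

*Proof* For the first part, apply Theorem 4.1 with $k=\lceil m^{s/(4+s)}\rceil$ and $\mu=\mu_k\asymp m^{-2/(4+s)}$.

For the second, put $\|u\|_\lambda^2=\|u\|_{L^2}^2+\lambda\|u\|_K^2$ and fix $B>0$. Symmetrization, contraction [9, Chap. 4] and the Cauchy–Schwarz inequality give
$$\mathbb E\sup_{\|u\|_\lambda\le B\lambda}\big\{(\mathcal E-\mathcal E_{\mathbf z})(f^*+u)-(\mathcal E-\mathcal E_{\mathbf z})(f^*)\big\}\le2B\lambda\Big(\frac1m\sum_k\frac{\mu_k}{\mu_k+\lambda}\Big)^{1/2}\le C_2B\lambda^2,$$
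because the sum is $O(\lambda^{-s/2})=O(m\lambda^2)$.

On this ball, $\|u\|_\infty\le\kappa B\sqrt\lambda\le r$ for large $m$. Also $\langle f^*,u\rangle_K=\langle w,u\rangle_{L^2}$. By (3.2) and Markov's inequality, the following holds with confidence $1-\delta$. Whenever $\|u\|_\lambda=B\lambda$, the objective in (1.1) at $f^*+u$ exceeds its value at $f^*$ by at least
$$\big(\min\{b,1\}B-2\|w\|_{L^2}-C_2/\delta\big)B\lambda^2 .$$
Choose $B$ so that this is positive. Convexity then gives $\|f_{\mathbf z,\lambda}-f^*\|_\lambda\le B\lambda$, and (3.1) completes the proof. □

We now pass to wide tubes, where no density is needed. The key estimate is deterministic.

**Proposition 4.3** *Assume* A3 *and $2\Lambda A<1$, and let $S$ be a finite sample in $\operatorname{supp}\rho$. Then $f_S$ has zero loss on $S$, and $f_S=\sum_ic_iK_{x_i}$ with $\sum_i|c_i|\le A$. Let $f^i$ be the solution without $z_i$, and put $v_i=|y_i-f^i(x_i)|_\varepsilon$. For every $k\ge1$, fewer than $8k$ indices satisfy $v_i>4\Gamma_k|c_i|$. Consequently,*
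$$\sum_iv_i\le8k\max_iv_i+4A\Gamma_k.\tag{4.5}$$

*Proof* Write $f=f_S$, and take $c_i=a_i/(2\Lambda)$ in (2.1). If $c_i\ne0$, then A3 gives $(f_0-f)(x_i)\operatorname{sgn}c_i\ge\gamma$. We obtain the usual Slater bound
$$\gamma\sum_i|c_i|\le\langle f,f_0-f\rangle_K\le\|f_0\|_K^2/4 .$$
Thus $|a_i|\le2\Lambda A<1$ for all $i$. So $f$ has zero loss on $S$, and $y_i-f(x_i)=\varepsilon\operatorname{sgn}c_i$ whenever $c_i\ne0$. Since $f$ minimizes the penalized objective, it has the least norm among all functions with zero loss. The same holds for each $f^i$ on its own sample.

Suppose $v_i>0$, and put $d_i=f-f^i\ne0$. The function $f^i$ is the element of least norm in a convex set containing $f$. Hence $\langle f^i,d_i\rangle_K\ge0$, and
$$\|d_i\|_K^2\le\langle f,d_i\rangle_K=\sum_jc_jd_i(x_j).$$
For $j\ne i$ we have $c_jd_i(x_j)\le0$, because $f^i$ has zero loss at $z_j$. Therefore $c_id_i(x_i)>0$. Since $y_i-f^i(x_i)=\varepsilon\operatorname{sgn}c_i+d_i(x_i)$, we get $v_i=|d_i(x_i)|$, and so
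$$\|d_i\|_K^2+\sum_{j\ne i}|c_jd_i(x_j)|\le|c_i|v_i.\tag{4.6}$$

Suppose that $8k$ indices satisfy $v_i>4\Gamma_k|c_i|$. On these indices, consider the matrix
$$P_{ij}=\frac{c_jd_i(x_j)}{c_id_i(x_i)}.$$
It has unit diagonal. By (4.6), the absolute off-diagonal entries in each row sum to at most $1$. Select each index independently with probability $1/4$. By Markov's inequality, a selected row has off-diagonal sum at most $1/2$ over the selected columns with probability at least $1/2$. The expected number of such rows is at least $k$. So some $k\times k$ principal submatrix $P'$ has all its absolute off-diagonal row sums at most $1/2$.

By Gershgorin's theorem, $|\det P'|\ge2^{-k}$. On the other hand, we can use the Cauchy–Schwarz inequality for Gram determinants, Hadamard's inequality and (4.6). With indices ranging over those of $P'$, they give
$$|\det P'|=\frac{|\det(\langle d_i,K_{x_j}\rangle_K)|}{\prod_iv_i}\le\Gamma_k^{k/2}\prod_i\frac{\|d_i\|_K}{v_i}\le\prod_i\Big(\frac{\Gamma_k|c_i|}{v_i}\Big)^{1/2}<2^{-k}.$$
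This is a contradiction. □

**Theorem 4.2** *Assume* A3, *so that $\mathcal E(f^*)=0$, and let $\lambda=\lambda(m)$ satisfy $2\lambda mA<1$. For every Mercer kernel,*
$$m\,\mathbb E\,\mathcal E(f_{\mathbf z,\lambda})\le\inf_{k\ge1}\big\{16(1+A)k\,h_m+4A\Gamma_k\big\}\longrightarrow0.$$
*If* A4 *and* A5 *also hold, then there is a constant $C$ such that, for $m\ge2$,*
$$\mathbb E\,\mathcal E(f_{\mathbf z,\lambda})\le\frac Cm\Big(\frac{\log m}m\Big)^{\frac{2-s}{2q}}.\tag{4.7}$$

*Proof* Apply Proposition 4.3 to $m+1$ independent points, with $\Lambda=\lambda m$. Then $\mathbb Ev_i=\mathbb E\,\mathcal E(f_{\mathbf z,\lambda})$ for each $i$.

The coefficients of $f^i$ have absolute sum at most $A$. Hence its loss is $(1+A)$-Lipschitz with respect to $\operatorname{dist}$. The loss vanishes at the other sample points, so
$$v_i\le(1+A)\min_{j\ne i}\operatorname{dist}(z_i,z_j).$$
Fix two disjoint sets of $\lceil m/2\rceil$ indices. Every $i$ lies outside one of them, which gives $\mathbb E\max_iv_i\le2(1+A)h_m$. The first inequality now follows from (4.5).

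The remaining claims follow from Proposition 3.2. For (4.7), take $k=\lceil(m/\log m)^{s/(2q)}\rceil$. □

The exponent in (4.7) cannot be raised, even by another choice of $\lambda$.

**Proposition 4.4** *Let $0<s<2$, $q>\max\{1,s/(2-s)\}$ and $\varepsilon=2$. There are $K$ and $\rho$ satisfying* A3–A5, *and a constant $c>0$, such that for all large $m$ and all $\lambda>0$,*
$$\mathbb E\,\Delta(f_{\mathbf z,\lambda})\ge c\,m^{-1-\frac{2-s}{2q}}(\log m)^{-s}.$$

*Proof* Let $X=\{0\}\cup\{1/j:j\ge1\}$ and $\theta_j=j^{1-2/s}$. Set $K(1/j,1/j)=1+\theta_j$, and $K=1$ at all other pairs. This is a Mercer kernel. Choose $\alpha_j$ proportional to $j^{-1}\log^{-2}(j+1)$ with $\sum_j\alpha_j=1$, and put $\beta_j=\alpha_j\theta_j$. On the fiber $x=1/j$, let
$$y=3+\beta_j-t,\qquad0\le t\le\theta_j,$$
where $t$ carries the measure $c_*qt^{q-1}dt$ and $c_*=(\sum_j\theta_j^q)^{-1}\in(0,1]$. This defines $\rho$. Since $2\le y\le4$, Assumption A3 holds with $f_0=3$ and $\gamma=1$.

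We check A4. A function in the unit ball is a constant in $[-1,1]$ plus a sequence $(u_j)$ with $\sum_ju_j^2/\theta_j\le1$. Round each $u_j$ toward zero to an integer multiple $l_j\eta$, and put $H=\eta^{-s}$. Then $\sum_jl_j^2(j/H)^{2/s-1}\le H$. The number of such integer sequences is at most
$$e^H\prod_j\sum_{l\in\mathbb Z}e^{-l^2(j/H)^{2/s-1}}\le\exp\Big(H+H\int_0^\infty\log\sum_{l\in\mathbb Z}e^{-l^2v^{2/s-1}}dv\Big).$$
The integral is finite. Rounding the constant contributes a factor $O(1+1/\eta)$, so A4 holds.

To check A5, consider a ball of radius $\eta\le1$. If its center lies on fiber $j$ and $\eta\le8\theta_j$, it contains an interval of length $\eta/8$ of that fiber. This interval has mass at least $c_*(\eta/8)^q$. If $\eta>8\theta_j$, or if the center is $(0,3)$, the ball contains the whole of the first fiber $l$ with $\theta_l\le\eta/8$. For this fiber $\theta_l\asymp\eta$.

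Now write $f=f_{\mathbf z,\lambda}=\sum_j\hat c_jK_{1/j}$, by grouping the terms of (2.1), and put $\bar c=\sum_j\hat c_j$. Then $f(1/j)=\bar c+\hat c_j\theta_j$. Let $t_j$ be the least value of $t$ sampled on fiber $j$, or $\infty$ if there is none. If $\hat c_j>0$, some point of that fiber has $a_i>0$, and so $f(1/j)\le1+\beta_j-t_j$. Consequently $\bar c>1$ would imply $\hat c_j<\alpha_j$ for all $j$, which contradicts $\sum_j\alpha_j=1$. Hence $\bar c\le1$ and
$$f(1/j)\le\max\{1,\ 1+\beta_j-t_j\}.$$
The same bound holds for $\pi(f)$.

Let $\tau=m^{-1/q}$, and consider an index with $\beta_j\ge\tau$. With probability $(1-c_*/m)^m\ge1/4$ we have $t_j\ge\tau$. In that case fiber $j$ contributes at least
$$\int_0^\tau(\tau-t)\,c_*qt^{q-1}dt=\frac{c_*\tau}{(q+1)m}$$
to $\Delta(f)$. The number of such indices is of order $\tau^{-s/2}(\log m)^{-s}$, which proves the claim. □

We can now state the law announced in the introduction.

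**Theorem 4.3** *Let $\mathcal H_K$ be dense in $C(X)$, let $\rho_X$ have no atoms, and assume* A1. *Suppose that $p(y|x)>0$ exactly when $|y-g_0(x)|<\sigma(x)$, where $g_0$ is continuous. Put $\varepsilon_0=\operatorname{ess\,sup}\sigma$.*

1. *If $\varepsilon>\varepsilon_0$ and $m\lambda(m)\to0$, then $m\,\mathbb E\,\Delta(f_{\mathbf z,\lambda(m)})\to0$.*
2. *If $0<\varepsilon<\varepsilon_0$ and the zero function is not a target function, then for every $B>0$,*
$$\lim_{m\to\infty}\ \sup_{\lambda>0}\ \operatorname{Prob}\{m\,\Delta(f_{\mathbf z,\lambda})\le B\}=0 .$$

*Proof* In the first case, put $\gamma=(\varepsilon-\varepsilon_0)/2$ and choose $f_0\in\mathcal H_K$ with $\|f_0-g_0\|_\infty\le\gamma$. Then A3 holds, and Theorem 4.2 applies for large $m$.

In the second case, the set $\{\sigma>\varepsilon\}$ has positive measure. The condition $F_x'(f^*(x))=0$ is the balance equation of [15, Theorem 2.1]:
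$$\rho\big(y<f^*(x)-\varepsilon\,\big|\,x\big)=\rho\big(y>f^*(x)+\varepsilon\,\big|\,x\big).$$
When $\sigma(x)>\varepsilon$, the two sides cannot both vanish, so both are positive. Hence both points $f^*(x)\pm\varepsilon$ lie in the open interval on which the continuous function $p(\cdot|x)$ is positive. By countable additivity, A2 holds on some set $X_0$ of positive measure, with $b=r=1/l$ for a large integer $l$.

Fix $k$, and split $X_0$ into $k$ sets of positive measure. Their normalized indicators are orthonormal in both $L^2(X_0)$ and $L^2(X)$. Approximate them closely in $L^2(X)$ by elements of $\mathcal H_K$, and orthonormalize in $L^2(X_0)$. This gives a $(k,\mu)$-system for some $\mu>0$.

For large $m$ we have $\mu\ge\tilde Cm^{-1/2}$ and $k/m\le\mu^2$. Theorem 4.1 then gives $\operatorname{Prob}\{m\Delta(f_{\mathbf z,\lambda})<\tilde ck\}\le\delta$ for every $\lambda$. Since $\tilde c$ does not depend on $k$, we may take $k>B/\tilde c$. As $\delta$ is arbitrary, the proof is complete. □

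*Remark* Theorem 4.3 covers, for example, the Gaussian kernel with atomless $\rho_X$ and $y=g_0(x)+\sigma(x)\xi$. Here $\sigma$ is bounded and bounded away from zero, and $\xi$ is independent of $x$ with density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. For a wide tube the target function is not unique, so the fast rate concerns the risk and not the recovery of $g_0$. The lower bounds allow $\lambda$ to depend on $m$ and $\rho$, but not on the sample. They use A1, which excludes densities with jumps. We make no claim at the critical width $\varepsilon=\varepsilon_0$.

## References

1. P. Alquier, V. Cottet, G. Lecué, Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions, *Ann. Stat.* **47**, 2117–2144 (2019).
2. J.-Y. Audibert, A.B. Tsybakov, Fast learning rates for plug-in classifiers, *Ann. Stat.* **35**, 608–633 (2007).
3. O. Bousquet, A. Elisseeff, Stability and generalization, *J. Mach. Learn. Res.* **2**, 499–526 (2002).
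4. M.C. Campi, S. Garatti, Compression, generalization and learning, arXiv:2301.12767 (2023).
5. B. Efron, The convex hull of a random set of points, *Biometrika* **52**, 331–343 (1965).
6. V. Feldman, J. Vondrák, Generalization bounds for uniformly stable algorithms, in *Advances in Neural Information Processing Systems* 31 (2018).
7. M. Jirak, A. Meister, M. Reiß, Adaptive function estimation in nonparametric regression with one-sided errors, *Ann. Stat.* **42**, 1970–2002 (2014).
8. I. Kalogridis, Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence, arXiv:2606.22993 (2026).
9. M. Ledoux, M. Talagrand, *Probability in Banach Spaces* (Springer, Berlin, 1991).
10. Y. Li, H. Zhang, Q. Lin, On the saturation effect of kernel ridge regression, in *International Conference on Learning Representations* (2023), arXiv:2405.09362.
11. P. Mohajerin Esfahani, T. Sutter, D. Kuhn, J. Lygeros, From infinite to finite programs: Explicit error bounds with applications to approximate dynamic programming, *SIAM J. Optim.* **28**, 1968–1998 (2018).
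12. M. Raginsky, B. Recht, Separating geometry from probability in the analysis of generalization, arXiv:2604.19560 (2026).
13. C. Rieger, B. Zwicknagl, Deterministic error analysis of support vector regression and related regularized kernel methods, *J. Mach. Learn. Res.* **10**, 2115–2132 (2009).
14. I. Steinwart, A. Christmann, Estimating conditional quantiles with the help of the pinball loss, *Bernoulli* **17**, 211–225 (2011).
15. H. Tong, D.-R. Chen, L. Peng, Analysis of support vector machines regression, *Found. Comput. Math.* **9**, 243–257 (2009).
16. A.W. van der Vaart, *Asymptotic Statistics* (Cambridge University Press, Cambridge, 1998).
17. V. Vapnik, O. Chapelle, Bounds on error expectation for support vector machines, *Neural Comput.* **12**, 2013–2036 (2000).
18. D.-H. Xiang, T. Hu, D.-X. Zhou, Approximation analysis of learning algorithms for support vector regression and quantile regression, *J. Appl. Math.* **2012**, Article 902139 (2012).
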